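\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\real}{\mathbb{R}}
\newcommand{\Prob}{\mathrm{pr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\raw}{\mathrm{raw}}
\newcommand{\nc}{\mathrm{nc}}
\newcommand{\iso}{\mathrm{iso}}
\newcommand{\YB}{\mathrm{YB}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cQ}{\mathcal{Q}}

\begin{document}

\title{A convexity property of the Clopper--Pearson bounds,\\ with fast and robust calibration bands}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Honest confidence bands for an isotonic calibration curve can be built from Clopper--Pearson bounds. They are narrower than the bands built from Hoeffding's inequality, but they take quadratic time to compute and lack the guarantee which the latter retain when isotonicity fails. We ask how the Clopper--Pearson bounds depend on the numbers of successes and trials jointly, and prove that the lower bound is a quasi-convex function of this pair at every one-sided level up to $1/4$. This removes both drawbacks. Inserting fitted instead of observed counts gives a band which covers the isotonic approximation of an arbitrary curve, adapts to the local variance, and always lies inside the Hoeffding band. Moreover, the original band and the new one can be computed exactly in $\mathcal{O}(n\log^3 n)$ steps for every data set of size $n$. For an isotonic curve and distinct covariates, a short extension of the pool-adjacent-violators algorithm computes the original band in $\mathcal{O}(n\log^2 n)$ steps with high probability.
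\end{abstract}

\section{Introduction}

Let $Y_1,\dots,Y_n$ be independent binary outcomes attached to fixed covariates $x_1\le\dots\le x_n$, of which $N\ge2$ are distinct, and let $\Prob(Y_i=1)=p(x_i)$ with an unknown function $p\colon\real\to[0,1]$. When the covariates are probability forecasts, $p$ is their calibration curve. \citet{DDHPZ} obtain a simultaneous confidence band for an isotonic $p$ by computing the bounds of \citet{CP} on all intervals of covariates, with a Bonferroni correction. They prove that this band is always contained in the band of \citet{YB}, which rests on Hoeffding's inequality.

Their comparison leaves two points in favour of the wider band. First, it has a coverage guarantee for every $p$, the target being the best isotonic approximation of $p$. Second, it can be computed in $\mathcal{O}(N\min\{n^{2/3},N\})$ steps, whereas the Clopper--Pearson band takes $\mathcal{O}(N^2)$ steps. The second point matters because the bands are intended for large samples. \citet{DDHPZ} report up to 15 minutes for $n=16\,384$, and they round the covariates in their application with $n=10^6$.

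Both advantages are derived from the simple form of Hoeffding's bound, which for $z$ successes in $m$ trials is $z/m$ minus a multiple of $m^{-1/2}$. The Clopper--Pearson bound is a beta quantile, and both of its shape parameters move when an interval is extended. Does it nevertheless have a usable shape as a function of $(z,m)$?

We show in Section~\ref{sec:convex} that it does: its sublevel sets are convex. Section~\ref{sec:YB} uses this to construct a band with the same assumption-free guarantee as that of \citet{YB}. The new band is never wider, and its width is of smaller order where the curve is close to zero or one. Section~\ref{sec:comp} gives two exact algorithms. The first is a single pass over the data, with explicit bounds on its cost. The second needs $\mathcal{O}(N\log^2N\log n)$ steps in the worst case, and its method extends to several multiscale bands for real-valued responses.

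The analytic results closest to ours vary one parameter at a time. \citet{Karp} studies log-concavity of the incomplete beta function in each shape parameter, \citet{Askitis} treats the beta quantile as a function of its first parameter, and \citet{BP} prove that the median of the gamma distribution is convex in the shape parameter. We know of no earlier result on joint quasi-convexity.

The quadratic cost persists in later extensions of the band, to quantile curves by \citet{DL} and to exponential dispersion families by \citet{DGW}. The remedies proposed there, fewer intervals or binning, change the band. The exponent $2/3$ above comes from the maximal number of steps of a binary isotonic regression, and \citet{RBRS} show that this number is indeed of order $n^{2/3}$. Two ideas from other areas enter our algorithms. \citet{BEH} use Minkowski sums to maximize a quasi-convex score over all intervals in linear time; see also \citet{HLCP}. This yields one value of a band, and repeating it for all $N$ values is quadratic again. \citet{REFR} and \citet{WREF} prune the candidates of an online likelihood ratio test to the vertices of a convex hull. Theorem~\ref{thm:convex} makes both ideas available for exact binomial bounds.

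\section{Convexity of the Clopper--Pearson bounds}
\label{sec:convex}

Let $\xi\mapsto I_\xi(a,b)$ be the distribution function of the beta distribution with parameters $a,b>0$. Fix $\delta\in(0,1/4]$ and put $\lambda=\log(1/\delta)$. On the cone $\mathcal{C}=\{(z,m)\in\real^2\colon 0\le z\le m\}$ define $\ell(0,m)=0$,
\[
I_{\ell(z,m)}(z,m-z+1)=\delta\quad (z>0),\qquad u(z,m)=1-\ell(m-z,m).
\]
At integer points, $\ell$ and $u$ are the one-sided Clopper--Pearson bounds with confidence level $1-\delta$. Both increase with the number $z$ of successes and decrease with the number $m-z$ of failures.

\begin{theorem}\label{thm:convex}
Let $\delta\le1/4$. For all $v,w\in\mathcal{C}$ and $\theta\in[0,1]$,
\[
\ell\{\theta v+(1-\theta)w\}\le\max\{\ell(v),\ell(w)\},\qquad
u\{\theta v+(1-\theta)w\}\ge\min\{u(v),u(w)\}.
\]
\end{theorem}

Thus, if the exact one-sided binomial test of a given success probability accepts two outcomes $(z,m)$ and $(z',m')$, it accepts every outcome on the segment between them.

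Some restriction on $\delta$ is necessary. The theorem says that the solution $a=A(b)$ of $I_\xi(a,b)=\delta$ is concave in $b\ge1$. As $\xi\to1$, $(1-\xi)A(b)$ tends to the $(1-\delta)$-quantile of the gamma distribution with shape $b$. For $\delta=1/2$ and $b=1,2,3$ these quantiles are $0.693$, $1.678$ and $2.674$, so concavity fails. We have not determined the largest admissible $\delta$. The bands below always have $\delta<1/6$.

Let $K(q,\xi)=q\log(q/\xi)+(1-q)\log\{(1-q)/(1-\xi)\}$, and recall the standard inequalities
\begin{equation}\label{eq:K}
K(q,\xi)\ge2(q-\xi)^2,\qquad
K(q,\xi)\ge\bigl(\sqrt q-\sqrt\xi\bigr)^2+\bigl(\sqrt{1-q}-\sqrt{1-\xi}\bigr)^2 .
\end{equation}

\begin{corollary}\label{cor:pool}
For $v\in\mathcal{C}$ and $w=(z,m)\in\mathcal{C}$ with $m>0$,
\[
\ell(v+w)\le\max\{\ell(v),z/m\},\qquad \ell(w)\le z/m,\qquad mK\{z/m,\ell(w)\}\le\lambda .
\]
\end{corollary}

By the first inequality, a lower bound cannot be raised by adding a sample whose relative frequency lies below it. The last inequality is Chernoff's bound with a non-integer count; see \citet{HD} for inequalities of this kind. All proofs are in the Appendix.

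\section{Relation to \citet{YB}}
\label{sec:YB}

From now on $\alpha\in(0,1)$ and $\delta=\alpha/(N^2+N)$. Let $t_1<\dots<t_N$ be the distinct covariates, and put
\[
n_k=\#\{i\colon x_i\le t_k\},\qquad Z_k=\sum_{i\le n_k}Y_i,\qquad S_k=(Z_k,n_k),\qquad S_0=(Z_0,n_0)=(0,0).
\]
For $0\le j<k\le N$, the window $(j,k]$ consists of the observations at $t_{j+1},\dots,t_k$, and its mean is $(Z_k-Z_j)/(n_k-n_j)$. The raw band of \citet{DDHPZ} is
\begin{equation}\label{eq:raw}
L^\raw(x)=\max_{j<k\colon t_k\le x}\ell(S_k-S_j),\qquad
U^\raw(x)=\min_{j<k\colon t_{j+1}\ge x}u(S_k-S_j),
\end{equation}
where $\max\emptyset=0$ and $\min\emptyset=1$. Let $\hat p$ and $\tilde p$ be isotonic functions $g\colon\real\to[0,1]$ minimizing $\sum_i\{g(x_i)-Y_i\}^2$ and $\sum_i\{g(x_i)-p(x_i)\}^2$, respectively. For an isotonic $p$ we may take $\tilde p=p$. The non-crossing band is given by $L^\nc=\min(L^\raw,\hat p)$ and $U^\nc=\max(U^\raw,\hat p)$.

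Let $\hat Z_k=\sum_{i\le n_k}\hat p(x_i)$ and $\hat S_k=(\hat Z_k,n_k)$. The band $(L^\YB,U^\YB)$ of \citet{YB} results from two changes in \eqref{eq:raw}: $S$ is replaced by $\hat S$, and $\ell(z,m)$ and $u(z,m)$ are replaced by $z/m\mp\{\lambda/(2m)\}^{1/2}$. We make only the first change, and define
\[
L^\iso(x)=\max_{j<k\colon t_k\le x}\ell(\hat S_k-\hat S_j),\qquad
U^\iso(x)=\min_{j<k\colon t_{j+1}\ge x}u(\hat S_k-\hat S_j).
\]

\begin{theorem}\label{thm:iso}
(i) For all data,
\[
L^\YB\le L^\iso\le L^\nc\le\hat p\le U^\nc\le U^\iso\le U^\YB\quad\text{on }\real .
\]
(ii) For every function $p\colon\real\to[0,1]$, isotonic or not,
\[
\Prob\{L^\iso\le\tilde p\le U^\iso\text{ on }\real\}\ge1-\alpha .
\]
(iii) For all data and every interval $[x,y]$ containing $m\ge1$ of the covariates $x_1,\dots,x_n$,
\[
\sqrt{U^\iso(x)}\le\sqrt{L^\iso(y)}+2\sqrt{\lambda/m},\qquad
\sqrt{1-L^\iso(y)}\le\sqrt{1-U^\iso(x)}+2\sqrt{\lambda/m}.
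\]
\end{theorem}

On the event in part (ii), part (iii) gives
\[
U^\iso(x)\le\tilde p(y)+4\{\tilde p(y)\lambda/m\}^{1/2}+4\lambda/m
\]
for all such intervals, together with the symmetric statement for $L^\iso$. Suppose that $\alpha$ is fixed and that $m$ is of order $n(y-x)$, and let $\rho_n=\log(n)/n$. Then $U^\iso-\tilde p$ is $\mathcal{O}(\rho_n^{1/3})$ in the interior of a region where $\tilde p$ is Lipschitz, $\mathcal{O}(\rho_n^{1/2})$ where it is constant, and $\mathcal{O}(\rho_n)$ where it vanishes. These are the orders which \citet[Theorem~3]{DDHPZ} obtain under isotonicity. By contrast, $U^\YB(x)\ge\{\lambda/(2n)\}^{1/2}$ for all $x\le x_n$ and all data. Since the new bounds never cross, a test of isotonicity still requires the raw band.

\section{Computation of the confidence bands}
\label{sec:comp}

Replacing $(x_i,Y_i)$ by $(-x_i,1-Y_i)$ exchanges the lower and upper bounds, so it suffices to compute $L_k=L^\raw(t_k)$ for $k=1,\dots,N$. One step is an arithmetic operation, a comparison, or the solution of the monotone equation $I_\xi(a,b)=\delta$ for $\xi$ or for $b$. Solving for $b$ is needed only in Theorem~\ref{thm:worst}.

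The first algorithm keeps a list of indices $j_0<\dots<j_D$. The windows $(j_{r-1},j_r]$ are called its blocks. Start with the one-element list $(0)$ and with $L_0=0$, and do the following in rounds $k=1,\dots,N$.
\begin{enumerate}
\item Append $k$. As long as there are at least two blocks and the mean of the last one does not exceed the mean of its predecessor, merge these two.
\item Let $L_k$ be the maximum of $L_{k-1}$ and the numbers $\ell(S_k-S_{j_r})$, $0\le r<D$.
\item As long as there is a block and the first block has mean at most $L_k$, delete the first index of the list.
\end{enumerate}
Item 1 is the pool-adjacent-violators algorithm. Item 3 is the pruning rule of \citet{REFR}, with their fixed null value replaced by the current confidence bound. These two items cost $\mathcal{O}(N)$ steps in total, so it remains to count the evaluations of $\ell$.

\begin{theorem}\label{thm:pass}
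(i) The algorithm returns $L_k=L^\raw(t_k)$ for all $k$.

\noindent(ii) For all data, each round needs at most $8n^{1/2}\lambda^{1/6}$ evaluations of $\ell$.

\noindent(iii) Suppose that $p$ is isotonic and $N=n$. With probability at least $1-1/n$, no round needs more than $(\lambda+6)\log_2(en)$ evaluations of $\ell$.
\end{theorem}

For $n=N=10^6$ and $\alpha=0.05$, the bound in part (iii) is below $800$, while \eqref{eq:raw} calls for an average of $500\,000$ evaluations per covariate. The bound does not depend on the steepness or smoothness of $p$.

Part (ii) already improves on the exponent $2/3$ known for the band of \citet{YB}. To obtain nearly linear time for all data, we need to know how the curvature of the level curves of $\ell$ changes. For $a>0$ and $\xi\in(0,1)$ let $b=G_\xi(a)$ be the solution of $I_\xi(a,b)=\delta$. The next lemma says that these curves become flatter when either the number of successes or the level increases.

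\begin{lemma}\label{lem:flat}
There is a universal constant $C_0\ge1$ such that $\partial_a^3G_\xi(a)<0$ and $\partial_\xi\partial_a^2G_\xi(a)<0$ whenever $\delta\le1/4$ and $a(1-\xi)\ge C_0\lambda$.
\end{lemma}

As $k$ increases, so do both $Z_k-Z_j$ and the running maximum in \eqref{eq:raw}. The lemma therefore permits a recursion which halves the right endpoints $k$ and divides the left endpoints $j$ between the two halves without duplication.

\begin{theorem}\label{thm:worst}
For all covariates and all data, the bands $(L^\raw,U^\raw)$, $(L^\nc,U^\nc)$ and $(L^\iso,U^\iso)$ can be computed exactly from $S_1,\dots,S_N$ in $\mathcal{O}\{N(\log^2N+\lambda)\log n\}$ steps.
\end{theorem}

For fixed $\alpha$ this is $\mathcal{O}(N\log^2N\log n)$. The algorithm uses the constant $C_0$, which we have not evaluated, so the single pass is the one we suggest for applications. For bands with an explicit radius no such constant is needed.

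\begin{corollary}\label{cor:other}
Let the responses be real, and replace $\ell(z,m)$ in \eqref{eq:raw} by $\{z-\rho(m)\}/m$, where $\rho$ can be evaluated in one step and $\rho''$ is nonpositive and nondecreasing on $(0,n]$. The resulting lower bound can be computed at $t_1,\dots,t_N$ in $\mathcal{O}(N\log^3N)$ steps.
\end{corollary}

With $\rho(m)$ a positive multiple of $m^{1/2}$, this covers the band of \citet{YB} and the Gaussian band of \citet{DGW}. It also covers the discrete version of the band in \citet[Theorem~3.3]{D03}, where $\rho(m)=m^{1/2}[\kappa+\{2\log(en/m)\}^{1/2}]$, provided that $\kappa\ge0$. Indeed, with $l=\log(en/m)$, the second derivative of $(ml)^{1/2}$ is $-\{m^{-3/2}l^{1/2}+(ml)^{-3/2}\}/4$, which increases on $(0,n]$.

\appendix
\section{Proofs and technical lemmas}
\renewcommand{\thelemma}{A\arabic{lemma}}
\renewcommand{\theequation}{A\arabic{equation}}
\setcounter{lemma}{0}
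\setcounter{equation}{0}

The proof of Theorem~\ref{thm:convex} counts sign changes, in the manner of \citet{Karlin}. It uses the parametrization of the operating characteristic of the binomial sequential test \citep{Wald}, and the following comparison of two triangular distributions.

\begin{lemma}\label{lem:tri}
Let $c\in(0,1)$, $d=1-c$, $\beta>0$ and $0<\delta\le1/4$. Let $T$ and $T'$ have the triangular distributions on $[0,1]$ with modes $c$ and $d$. There is a $\Delta_0\in(0,\infty)$ such that
\begin{equation}\label{eq:tri}
(1-\delta)\,\E e^{\Delta T'}-\delta\,\E e^{\Delta(T+\beta)}
\end{equation}
is positive for $0<\Delta<\Delta_0$ and negative for $\Delta>\Delta_0$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:tri}]
Let $f$ and $g$ be the densities of $T'$ and $T+\beta$, and put $h=(1-\delta)f-\delta g$ and $H(t)=\int_t^\infty h$. For $t\le d/3$ we have $\Prob(T'>t)\ge8/9$, so $H(t)>0$.

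On $(d/3,d]$ we have $f>2/3$ and $g\le2$, so $h>0$. On $[d,1)$, $f(t)$ is proportional to $1-t$, and $g(t)/(1-t)$ is nondecreasing. This is clear to the left of the mode of $g$, and to its right the ratio is proportional to $1+\beta/(1-t)$. On $[1,\infty)$ we have $h\le0$, with strict inequality just to the left of $1+\beta$. Hence $h$ changes sign exactly once on $(d/3,\infty)$, from positive to negative. On this half-line, $H$ first decreases and then increases to zero.

Consequently there is a $t_0$ such that $H\ge0$ to its left and $H\le0$ to its right, and $H$ vanishes identically on neither side. Integration by parts shows that \eqref{eq:tri} equals
\[
\Delta e^{\Delta t_0}\int_{-\infty}^\infty e^{\Delta(t-t_0)}H(t)\,dt .
\]
The integral is strictly decreasing in $\Delta>0$ and tends to $-\infty$. It is positive for small $\Delta$, because \eqref{eq:tri} tends to $1-2\delta$ as $\Delta\to0$.
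\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
It suffices to show that $\{\ell\le\xi\}$ is convex for each $\xi\in(0,1)$. Write $F(a,b)=I_\xi(a,b)$, and let $B$ be beta distributed with parameters $a,b$. The partial derivatives of $F$ are
\[
F_a=\mathrm{cov}\{1(B\le\xi),\log B\}<0,\qquad F_b=\mathrm{cov}\{1(B\le\xi),\log(1-B)\}>0 .
\]
As $F(\cdot,b)$ decreases from $1$ to $0$, the equation $F\{A(b),b\}=\delta$ defines a smooth function $A$ on $(0,\infty)$, with $A'=-F_b/F_a>0$. In the affine coordinates $a=z$ and $b=m-z+1$, our set is $\{b\ge1,\ 0\le a\le A(b)\}$.

Let $J(b)=A(b)-bA'(b)$ be the intercept of the tangent to $A$. We prove that $J(1)>0$, and that $J(b)>0$ implies $A''(b)<0$. Since $J'(b)=-bA''(b)$, the function $J$ then has no first zero in $[1,\infty)$. Thus $A$ is concave there, as required.

\emph{The tangent at $b=1$.} Let $a=A(1)$. Then $aF_a+F_b=F_aJ(1)$, so we must show that $aF_a+F_b<0$. We have $\xi^a=\delta$, and we may write $B=e^{-X/a}$ with a standard exponential variable $X$. The event $\{B\le\xi\}$ equals $\{X\ge\lambda\}$, and conditionally on it $X$ is distributed as $X+\lambda$. As $(1-e^{-x})/x$ is decreasing,
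\[
\frac{aF_a+F_b}{\delta}=-\lambda+\E\log\frac{1-e^{-(X+\lambda)/a}}{1-e^{-X/a}}\le-\lambda+\E\log(1+\lambda/X).
\]
The ratio $\lambda^{-1}\E\log(1+\lambda/X)$ decreases in $\lambda$, so it is enough to consider $\lambda=\log4$. With Euler's constant $\gamma$ and the exponential integral $E_1(\log4)=0.11866\ldots$,
\[
\E\log(1+\lambda/X)=\gamma+\log\lambda+e^\lambda E_1(\lambda)=1.378\ldots<1.386\ldots=\lambda .
\]

\emph{The curvature where $J(b)>0$.} Let $a=A(b)$. Choose $c\in(0,1)$ and $d=1-c$ such that $c/d=A'(b)$, and put $\beta=ad-bc=d\,J(b)>0$. Define
\[
\psi(x)=-c\log x-d\log(1-x),\qquad W=\psi(B),\qquad R=1(B\le\xi)-\delta .
\]
Along the tangent,
\[
\phi(s):=F(a+cs,b+ds)-\delta=\E(Re^{-sW})/\E e^{-sW} .
\]
Here $\phi(0)=\phi'(0)=0$. Differentiating $F\{A(b),b\}=\delta$ twice gives $\phi''(0)=-d^2F_aA''(b)$. Thus $\E R=\E(RW)=0$, and we have to show that $\phi''(0)=\E(RW^2)$ is negative.

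Since $\psi'(x)=(x-c)/\{x(1-x)\}$, each level $w>\psi(c)$ is attained at two points $x_-<c<x_+$. Define $\Delta$ by
\[
cd\,\Delta=c\log(x_+/x_-)=d\log\{(1-x_-)/(1-x_+)\} .
\]
As $w$ increases, $x_-$ decreases to $0$, $x_+$ increases to $1$, and $\Delta$ increases from $0$ to $\infty$. Solving for $x_-$ and $x_+$ gives
\[
c-x_-=\frac{ce^\Delta+d-e^{c\Delta}}{e^\Delta-1},\qquad
x_+-c=\frac{de^\Delta+c-e^{d\Delta}}{e^\Delta-1} .
\]
In the notation of Lemma~\ref{lem:tri}, the two numerators are $\E e^{\Delta T}$ and $\E e^{\Delta T'}$, each multiplied by $cd\Delta^2/2$. Given $W=w$, the probabilities of the two points are proportional to the beta density divided by $|\psi'|$, that is, to $x^a(1-x)^b/|x-c|$. Hence $\pi(w)=\Prob(B=x_-\mid W=w)$ satisfies
\[
\frac{\pi(w)}{1-\pi(w)}=e^{-\beta\Delta}\,\frac{x_+-c}{c-x_-}=\frac{\E e^{\Delta T'}}{\E e^{\Delta(T+\beta)}} .
\]
By Lemma~\ref{lem:tri} there is a finite $w_0$ such that $\pi(w)>\delta$ for $w<w_0$ and $\pi(w)<\delta$ for $w>w_0$. Now consider
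\[
r(w)=\E(R\mid W=w)=\pi(w)1(x_-\le\xi)+\{1-\pi(w)\}1(x_+\le\xi)-\delta .
\]
The set $\{r>0\}$ equals $\{x_-\le\xi\}\cap\{w<w_0\}$ if $\xi<c$, and $\{x_+\le\xi\}\cup\{w<w_0\}$ if $\xi\ge c$. In both cases it is a bounded interval. It is not empty, because $\E\,r(W)=0$ and $r(w)<0$ for large $w$. With its endpoints $w_1$ and $w_2$,
\[
\E(RW^2)=\E\{r(W)(W-w_1)(W-w_2)\}<0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pool}]
For $s\ge1$, Theorem~\ref{thm:convex} gives $\ell(v+w)\le\max\{\ell(v),\ell(v+sw)\}$. As $s\to\infty$, the beta distribution defining $\ell(v+sw)$ concentrates at $q=z/m$. This proves the first inequality, and $v=0$ gives the second. The third is trivial if $z=0$. Otherwise let $\xi=\ell(w)\le q$, and substitute $x=qy/\xi$ in the integral defining $I_q$. Since $(1-qy/\xi)/(1-y)\ge(1-q)/(1-\xi)$ for $y\le\xi$,
\[
1\ge I_q(z,m-z+1)\ge\Bigl(\frac q\xi\Bigr)^{z}\Bigl(\frac{1-q}{1-\xi}\Bigr)^{m-z}I_\xi(z,m-z+1)=e^{mK(q,\xi)}\delta .\qedhere
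\]
\end{proof}

The next two proofs use standard facts on isotonic regression \citep[Chapter~1]{RWD}. The fitted values are the slopes of the greatest convex minorant of the cumulative sums, and for binary data they maximize the likelihood over all isotonic sequences. We also need two published inequalities.
\begin{enumerate}
\item[(a)] If $Z$ is a sum of $m$ independent Bernoulli variables with $\E Z=mq$, and if $c\ge mq+1$ is an integer, then $\Prob(Z\ge c)\le\Prob\{\Bin(m,q)\ge c\}$ \citep[Theorem~4]{H56}.
\item[(b)] If $1/m\le q<1$, then $\Prob\{\Bin(m,q)>mq\}\ge1/4$ \citep{Doerr}.
\end{enumerate}
It is known that Clopper--Pearson bounds remain valid for an average of unequal success probabilities, apart from an exception at a single success; see \citet{MT}. Below, the union bound absorbs this exception.

\begin{proof}[Proof of Theorem~\ref{thm:iso}]
For parts (i) and (ii) we treat the lower bound; the upper bound is symmetric. Let $\Gamma$ be the greatest convex minorant of the points $(n_k,Z_k)$, so that $\hat Z_k=\Gamma(n_k)$. We claim that for $k\ge1$ and all real $m\in[0,n_k]$,
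\begin{equation}\label{eq:hull}
\ell\{\Gamma(n_k)-\Gamma(n_k-m),m\}\le\max_{j<k}\ell(S_k-S_j).
\end{equation}
The argument on the left runs through a polygonal path in $\mathcal{C}$ starting at the origin. By Theorem~\ref{thm:convex}, the maximum of $\ell$ on this path is attained at some $m=n_k-n_j$ such that $j<k$ and $(n_j,Z_j)$ is a vertex of $\Gamma$. There $\Gamma(n_k)-\Gamma(n_j)\le Z_k-Z_j$, and \eqref{eq:hull} follows.

In particular $L^\iso\le L^\raw$. Corollary~\ref{cor:pool} and \eqref{eq:K} give $z/m-\{\lambda/(2m)\}^{1/2}\le\ell(z,m)\le z/m$, whence $L^\YB\le L^\iso\le\hat p$. This proves part (i).

For part (ii), let $\mathcal{K}$ be the nonrandom set of all $k$ such that $k=N$ or $\tilde p(t_k)<\tilde p(t_{k+1})$. Given $j'<k'$, let $k$ be the smallest element of $\mathcal{K}$ with $k\ge k'$, and let $m=n_{k'}-n_{j'}$. Then $\tilde p(t_k)=\tilde p(t_{k'})$, and $\hat Z_{k'}-\hat Z_{j'}\le\Gamma(n_k)-\Gamma(n_k-m)$ because $\Gamma$ is convex. By \eqref{eq:hull}, $L^\iso\le\tilde p$ on $\real$ unless one of the events
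\[
\mathcal{E}_{jk}=\{\ell(S_k-S_j)>\tilde p(t_k)\},\qquad k\in\mathcal{K},\ 0\le j<k,
\]
occurs. Since $\sum_{k\le N}k\delta=\alpha/2$, it suffices to show that $\Prob(\bigcup_j\mathcal{E}_{jk})\le k\delta$ for each $k\in\mathcal{K}$.

Fix $k\in\mathcal{K}$ and write $\xi=\tilde p(t_k)$. For $j<k$ let $m=n_k-n_j$ and $Z=Z_k-Z_j$. The convex minorant of the points $(n_i,\E Z_i)$ passes through $(n_k,\E Z_k)$, and its slope is at most $\xi$ to the left of this point. Hence $\E Z\le m\xi$. Moreover $\mathcal{E}_{jk}=\{Z\ge c\}$, where $c\ge1$ is the smallest integer with $\Prob\{\Bin(m,\xi)\ge c\}<\delta$. If $c=m+1$, the event is empty. If $2\le c\le m$, then (b) with $q=(c-1)/m$ shows that $\xi<(c-1)/m$, and (a) gives $\Prob(\mathcal{E}_{jk})<\delta$.

The remaining case $c=1$ means that $(1-\xi)^m>1-\delta$. It occurs for the $r$ shortest windows ending at $k$, for some $r\ge0$. The union of these $r$ events is the event that the longest of these windows contains a success, and its probability is at most $m\xi\le-\log(1-\delta)\le2\delta$. This is at most $r\delta$ if $r\ge2$. If $r=1$, the window is $(k-1,k]$. Then $Z$ is binomial with success probability at most $\xi$, so the probability is below $\delta$. Part (ii) follows.

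For part (iii), let $(j,k]$ be the window of the covariates in $[x,y]$, and let $v=\hat S_k-\hat S_j=(mq,m)$. Then $U^\iso(x)\le u(v)$ and $L^\iso(y)\ge\ell(v)$. By Corollary~\ref{cor:pool} and symmetry, both $K\{q,\ell(v)\}$ and $K\{q,u(v)\}$ are at most $\lambda/m$. The second inequality in \eqref{eq:K} and the triangle inequality complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pass}]
Two properties hold after round $k$. The list consists of the vertices of the greatest convex minorant of the points $(n_j,Z_j)$, $j_0\le j\le k$. For every $j<j_0$, the mean of $(j,j_0]$ is at most $L_k$. The first property is preserved by items 1 and 3. The second is preserved when $j_0$ is deleted, because for $j_0\le j<j_1$ the mean of $(j,j_1]$ is at most that of $(j_0,j_1]$, and for $j<j_0$ it is an average of two means not exceeding $L_k$.

Consider item 2 of round $k$. If $j<j_0$, Corollary~\ref{cor:pool} gives $\ell(S_k-S_j)\le\max\{\ell(S_k-S_{j_0}),L_{k-1}\}$. If $j_{r-1}<j<j_r$, the point $(n_j,Z_j)$ lies on or above the corresponding edge. By monotonicity of $\ell$ and Theorem~\ref{thm:convex}, $\ell(S_k-S_j)$ is then at most the larger of $\ell(S_k-S_{j_{r-1}})$ and $\ell(S_k-S_{j_r})$. Part (i) follows by induction.

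Now let $D$ be the number of blocks after round $k$, so that the next round needs at most $D+1$ evaluations. Let the blocks have sizes $m_1,\dots,m_D$ and means $c_1<\dots<c_D$, all of which exceed $\xi=L_k$. The window $(j_{r-1},k]$ has size $M_r=m_r+\dots+m_D$ and mean at least $c_r$, and its lower confidence bound is at most $\xi$. Corollary~\ref{cor:pool} therefore yields
\begin{equation}\label{eq:blocks}
M_rK(c_r,\xi)\le\lambda,\qquad r=1,\dots,D .
\end{equation}

For part (ii) we use a lattice argument of the type introduced by \citet{Jarnik}. Suppose that $d\ge2$ indices $r$ satisfy $M\le M_r<2M$. They are consecutive, their block sizes sum to less than $2M$, and their means lie in an interval of length $\{\lambda/(2M)\}^{1/2}$ by \eqref{eq:K} and \eqref{eq:blocks}. The means are distinct fractions, so
\[
c_{r+1}-c_r\ge(m_rm_{r+1})^{-1}\ge4(m_r+m_{r+1})^{-2} .
\]
Summing over the $d-1$ gaps and using Jensen's inequality gives $(d-1)^3/(4M^2)\le\{\lambda/(2M)\}^{1/2}$, that is, $d\le1+(2M)^{1/2}\lambda^{1/6}$. Summing over $M=1,2,4,\ldots$ up to $n$, and noting that $\lambda>1$, we obtain
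\[
D+1\le2+\log_2n+4.83\,n^{1/2}\lambda^{1/6}\le8n^{1/2}\lambda^{1/6} .
\]

For part (iii), let $P_q$ be the law of $m$ independent Bernoulli$(q)$ variables, and let $D(y)$ be the number of distinct values of the isotonic regression of $y\in\{0,1\}^m$. For a random walk with $m$ independent, identically and continuously distributed increments, the number of edges of the convex minorant has generating function $s\mapsto\prod_{i\le m}(i-1+s)/i$ \citep{SA}. This equals $m+1$ at $s=2$. Adding sufficiently small independent uniform noise to $y$ destroys no vertex of the minorant. Hence
\begin{equation}\label{eq:SA}
P_q\{D(y)\ge d\}\le(m+1)2^{-d},\qquad q\in[0,1].
\end{equation}
For a fixed window of size $m$, let $P$ be the true law of its observations, and let $\mathcal{A}$ be the set of all $y$ such that $D(y)\ge d$ and $P(y)\le(en)^\lambda\max_qP_q(y)$. The maximum is attained at one of the $m+1$ points $q=z/m$, so \eqref{eq:SA} gives $P(\mathcal{A})\le(en)^\lambda(m+1)^22^{-d}$.

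Suppose that $D\ge d\ge1$ after some round $k$, and let $y$ be the data in the window $(j_0,k]$. Since $p$ is isotonic, $P(y)$ is at most the likelihood of the block means. By \eqref{eq:blocks},
\[
\log\frac{P(y)}{P_\xi(y)}\le\sum_{r}m_rK(c_r,\xi)\le\lambda\sum_r\frac{m_r}{M_r}\le\lambda\sum_{i\le n}\frac1i\le\lambda\log(en).
\]
So $y$ belongs to the set $\mathcal{A}$ of that window. There are at most $n^2$ windows, and hence the probability that this ever happens is at most $(en)^{\lambda+4}2^{-d}$. Choose $d=\lceil(\lambda+5)\log_2(en)\rceil$.
\end{proof}

Lemma~\ref{lem:flat} rests on the normal approximation to the beta distribution. We establish it on a complex neighbourhood, so that it may be differentiated.

\begin{proof}[Proof of Lemma~\ref{lem:flat}]
Let $\Phi$ be the standard normal distribution function and $\zeta=\Phi^{-1}(1-\delta)$, so that $2/3<\zeta\le(2\lambda)^{1/2}$. Use the variables $a$, $\kappa=(1-\xi)/\xi$ and $y$, and set
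\[
v=a(1-\xi),\quad\eta=y/\sqrt v,\quad\eta'=(1-\xi)\eta,\quad b=\kappa a(1-\eta),\quad s=a+b=a(1-\eta')/\xi .
\]
Fix a real point $(a_0,\kappa_0)$. Let $v_0$ be the corresponding value of $v$, and suppose that $\varepsilon=\zeta/\sqrt{v_0}$ is small. Under the assumption of the lemma, $\varepsilon^2\le2/C_0$. We allow complex values
\[
a=a_0e^\sigma,\qquad\kappa=\kappa_0e^\tau,\qquad|\sigma|,\ |\tau|,\ |y/\zeta-1|<r,
\]
where $r$ is a small universal constant. Then $\xi$, $1-\xi$, $v$ and $1-\xi+\xi e^{-t}$, $t\ge0$, equal their positive values at $\sigma=\tau=0$ up to factors $1+\mathcal{O}(r)$, and $\eta,\eta'=\mathcal{O}(\varepsilon)$. All implied constants are universal, and all roots and logarithms are principal.

The substitution $x=\xi e^{-t}/(1-\xi+\xi e^{-t})$ in the beta integral gives
\begin{equation}\label{eq:rep}
I_\xi(a,b)=\frac{\xi^a(1-\xi)^b}{\mathrm{B}(a,b)}\int_0^\infty e^{-h(t)}\,dt,\qquad h(t)=at+s\log(1-\xi+\xi e^{-t}),
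\end{equation}
where $\mathrm{B}$ is the beta function. We use the right side as a holomorphic extension in $(\sigma,\tau,y)$. We have
\[
h(0)=0,\qquad h'(0)=y\sqrt v,\qquad h''(t)=v(1-\eta')\,e^{-t}(1-\xi+\xi e^{-t})^{-2} .
\]
Thus $\mathrm{Re}\,h''\ge0$, and both $h(t)$ and $h_0(t)=y\sqrt v\,t+vt^2/2$ have real part at least $t\zeta\sqrt{v_0}/2$. For $t\le1$ we have $h''(t)=v\{1+\mathcal{O}(\varepsilon+t)\}$, and for $t\ge1$ we have $v_0t^3\ge1$. It follows that for all $t>0$,
\[
|e^{-h(t)}-e^{-h_0(t)}|=\mathcal{O}\bigl\{v_0(\varepsilon t^2+t^3)\exp(-t\zeta\sqrt{v_0}/2)\bigr\} .
\]
Let $M(y)=\int_0^\infty e^{-yt-t^2/2}\,dt$ be Mills' ratio. It satisfies $\zeta/(1+\zeta^2)\le M(\zeta)\le1/\zeta$ and $|M'(y)|\le4/\zeta^2$, so $M(y)=M(\zeta)\{1+\mathcal{O}(r)\}$. Integrating the last display gives
\begin{equation}\label{eq:mills}
\sqrt v\int_0^\infty e^{-h(t)}\,dt=M(y)+\mathcal{O}(\varepsilon/\zeta)=M(y)\{1+\mathcal{O}(\varepsilon)\} .
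\end{equation}

The numbers $a$, $b$ and $s$ have small arguments and moduli at least $v_0/2$. By Stirling's formula, the first factor in \eqref{eq:rep} is $\{ab/(2\pi s)\}^{1/2}\exp\{-\Xi+\mathcal{O}(1/v_0)\}$. Here $ab/s=v(1-\eta)/(1-\eta')$ and
\[
\Xi=b\log(1-\eta)-s\log(1-\eta')=v\sum_{i\ge2}\frac{\eta^i}{i(i-1)}\,\frac{1-(1-\xi)^{i-1}}{\xi}=\frac{y^2}2+\mathcal{O}(\varepsilon\zeta^2),
\]
because the last fraction in the sum equals $1$ for $i=2$ and has modulus at most $2^i$. Together with \eqref{eq:mills}, this shows that $I_\xi(a,b)$ has a holomorphic logarithm satisfying
\[
\log I_\xi(a,b)=\Lambda(y)+\mathcal{O}(\varepsilon\zeta^2),\qquad\Lambda(y)=\log M(y)-y^2/2-\log\sqrt{2\pi} .
\]

For real $y$ we have $\Lambda(y)=\log\{1-\Phi(y)\}$. Hence $\Lambda(\zeta)=\log\delta$ and $\Lambda'=-1/M$, so that
\[
\log I_\xi(a,b)-\log\delta=-\frac{y-\zeta}{M(\zeta)}\{1+\mathcal{O}(r)\}+\mathcal{O}(\varepsilon\zeta^2) .
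\]
Recall that $1/M(\zeta)\ge\zeta$. We choose first $r$ small, then a constant $C$ large, and then $\varepsilon<r/C$ small, and apply Rouch\'e's theorem on the circle $|y-\zeta|=C\varepsilon\zeta$. The left side has exactly one zero inside this circle. The zero is simple, so it has the form $y=\zeta\{1+\omega(\sigma,\tau)\}$ with a holomorphic $\omega=\mathcal{O}(\varepsilon)$. By uniqueness it is real for real $(\sigma,\tau)$. For such arguments,
\[
G_\xi(a)=\kappa a-\zeta\{a\kappa(1+\kappa)\}^{1/2}(1+\omega).
\]
Since $a^2\partial_a^2=\partial_\sigma^2-\partial_\sigma$,
\[
\partial_a^2G_\xi(a)=\frac\zeta4\,a^{-3/2}\{\kappa(1+\kappa)\}^{1/2}\,(1+\omega-4\partial_\sigma^2\omega).
\]
By Cauchy's estimates, the derivatives of $\omega$ up to order three at the origin are $\mathcal{O}(\varepsilon)$. So $\partial_a^2G_\xi(a)$ is positive there. Its logarithm has $\sigma$-derivative $-3/2+\mathcal{O}(\varepsilon)$ and $\tau$-derivative at least $1/2+\mathcal{O}(\varepsilon)$. As $\kappa$ decreases in $\xi$, both assertions follow for a sufficiently large $C_0$.
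\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:worst}]
We begin with $L^\raw$. Write $\ell_{jk}=\ell(S_k-S_j)$, and let $F_k=n_k-Z_k$ count the failures. A rectangle is a product $\cW\times\cQ$ of sorted index sets such that all elements of $\cW$ precede those of $\cQ$. To solve it means to compute
\[
\mu_k(\cW,\cQ)=\max\{\ell_{jk'}\colon j\in\cW,\ k'\in\cQ,\ k'\le k\},\qquad k\in\cQ .
\]
If we solve a family of rectangles covering all pairs with $\ell_{jk}>0$, then $L_k$ is the largest result obtained at an index up to $k$.

\emph{Covering by rectangles.} We use the usual dyadic decomposition into well-separated pairs. For integers $0\le h\le\log_2n$ let $\mathcal{I}_{h,r}=\{i\colon\lfloor Z_i/2^h\rfloor=r\}$. Take the nonempty rectangles $\mathcal{I}_{h,r}\times\mathcal{I}_{h,r'}$ with $r'-r\in\{2,3\}$, and for $h=0$ also those with $r'-r=1$. They cover all pairs with $Z_k>Z_j$. Indeed, if $Z_k-Z_j\ge2$, consider the largest $h$ with $\lfloor Z_k/2^h\rfloor-\lfloor Z_j/2^h\rfloor\ge2$; for this $h$ the difference is at most $3$. Each index occurs in $\mathcal{O}(\log n)$ rectangles. It therefore suffices to solve each rectangle $\cW\times\cQ$ in $\mathcal{O}\{(|\cW|+|\cQ|)(\log^2N+\lambda)\}$ steps.

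\emph{Windows with few successes or failures.} Let $\nu=8C_0\lambda$. Among indices $j\in\cW$ with the same $Z_j$, we need only the largest, so we may assume that these $Z_j$ are distinct. If $2^h<\nu$, then $|\cW|<\nu$, and we evaluate all $\ell_{jk}$. Otherwise consider the indices $j\in\cW$ with $F_{\max\cW}-F_j<\nu$. Among those with the same $F_j$, we need only the smallest. We solve this part of the rectangle directly, with at most $(\nu+1)|\cQ|$ evaluations, and remove all these indices from $\cW$.

Each remaining window has $z\in[2^h,2^{h+2}]$ successes and $f\ge\nu$ failures. By Corollary~\ref{cor:pool},
\[
2^h(1-\ell_{jk})\ge\frac z4\cdot\frac f{z+f}\ge\frac{\min(z,f)}8\ge C_0\lambda .
\]
Let $\bar\xi$ be the largest of the remaining $\ell_{jk}$. By Lemma~\ref{lem:flat}, $\partial_a^2G_\xi(a)$ decreases in both variables on the set $\{a\ge2^h,\ 0<\xi\le\bar\xi\}$. Define
\[
s_j(k,\xi)=F_k-F_j+1-G_\xi(Z_k-Z_j),\qquad j\in\cW,\ k\in\cQ,\ 0<\xi\le\bar\xi .
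\]
These numbers have two properties, which every subrectangle inherits.
\begin{enumerate}
\item[(P1)] The sign of $s_j(k,\xi)$ is the sign of $\xi-\ell_{jk}$.
\item[(P2)] If $k\le k'$ and $\xi\le\xi'$, then $s_j(k',\xi')-s_j(k,\xi)$ is a convex function of $Z_j$.
\end{enumerate}
The first holds because $I_\xi(a,b)$ increases in both $\xi$ and $b$. The second holds because the function $x\mapsto G_\xi(Z_k-x)-G_{\xi'}(Z_{k'}-x)$ has a nonnegative second derivative on the interval spanned by the $Z_j$.

\emph{The recursion.} If $\cW$ is empty or $|\cQ|=1$, we solve the rectangle directly. Otherwise split $\cQ$ into a lower half $\cQ_1$ and an upper half $\cQ_2$, and let
\[
k^*=\max\cQ_1,\qquad\xi^*=\max\{\ell_{jk}\colon j\in\cW,\ k\in\cQ_1\} .
\]
We find $\xi^*$ as in \citet{BEH}. By Theorem~\ref{thm:convex}, it is attained at a vertex of the Minkowski sum of the convex hulls of $\{S_k\colon k\in\cQ_1\}$ and $\{-S_j\colon j\in\cW\}$. The points are sorted, so these hulls take linear time. Merging their edges by direction lists the at most $|\cW|+|\cQ_1|$ vertices of the sum in linear time as well.

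Next, let $\cV\subset\cW$ index the vertices of the greatest convex minorant of the points $(Z_j,s_j(k^*,\xi^*))$, $j\in\cW$. This takes $\mathcal{O}(|\cW|)$ steps.

For $k\in\cQ_1$ let $\xi=\max_{j\in\cW}\ell_{jk}\le\xi^*$. By (P2), $s_j(k,\xi)$ is $s_j(k^*,\xi^*)$ plus a concave function of $Z_j$. A point with $j\notin\cV$ lies on or above the chord joining the two neighbouring vertices, and this remains true when a concave function is added. Hence $\min_{j\in\cW}s_j(k,\xi)$, which is zero by (P1), is attained in $\cV$. Consequently
\begin{equation}\label{eq:left}
\mu_k(\cW,\cQ)=\mu_k(\cV,\cQ_1),\qquad k\in\cQ_1 .
\end{equation}

For $k\in\cQ_2$, we find $\theta_k=\max(\xi^*,\max_{j\in\cV}\ell_{jk})$ by bisection. Take adjacent elements $j<j'$ in the middle of the part of $\cV$ still under consideration, and record $\xi=\max(\xi^*,\ell_{jk},\ell_{j'k})\le\theta_k$. By (P2) and the definition of $\cV$, the numbers $s_i(k,\xi)$, $i\in\cV$, form a convex function of $Z_i$. By (P1) this function is nonnegative at $j$ and $j'$. If $s_j(k,\xi)\le s_{j'}(k,\xi)$, it is nonnegative at all $i\ge j'$, and otherwise at all $i\le j$. On that half we have $\ell_{ik}\le\xi$, and we discard it. After $\mathcal{O}(\log N)$ steps one index $i$ is left, and $\theta_k$ is the maximum of $\xi^*$, $\ell_{ik}$ and the recorded values. Then
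\begin{equation}\label{eq:right}
\mu_k(\cW,\cQ)=\max\Bigl\{\mu_k(\cW\setminus\cV,\cQ_2),\ \max_{k'\in\cQ_2\colon k'\le k}\theta_{k'}\Bigr\},\qquad k\in\cQ_2 .
\end{equation}

At a cost of $\mathcal{O}(|\cW|+|\cQ|\log N)$, equations \eqref{eq:left} and \eqref{eq:right} reduce the problem to the rectangles $\cV\times\cQ_1$ and $(\cW\setminus\cV)\times\cQ_2$, which have no index in common. The recursion has depth $\mathcal{O}(\log N)$, so its total cost is $\mathcal{O}(|\cW|\log N+|\cQ|\log^2N)$. This proves the claim for the raw band. It also proves it for the non-crossing band, since $\hat p$ takes $\mathcal{O}(N)$ steps.

For $L^\iso$ we replace $S$ by $\hat S$. As in the proof of \eqref{eq:hull}, we need only those left endpoints $j$ which are vertices of $\Gamma$, and there $\hat Z_j=Z_j$ is an integer. The rectangles, with $\cW$ restricted to such $j$, cover all pairs with $\lfloor\hat Z_k\rfloor>\hat Z_j$. Their solution used integrality only at the left endpoints. Among the vertices $j<k$ with $\hat Z_j=\lfloor\hat Z_k\rfloor$ we need only the largest, which adds at most $N$ evaluations.
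\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:other}]
Repeated halving of $\{0,\dots,N\}$ covers all pairs $j<k$ by rectangles, with each index in $\mathcal{O}(\log N)$ of them. The sublevel sets $\{z\le\xi m+\rho(m)\}$ are convex. The numbers
\[
s_j(k,\xi)=\xi(n_k-n_j)+\rho(n_k-n_j)-(Z_k-Z_j),\qquad\xi\in\real,
\]
satisfy (P1). As $\rho''$ is nondecreasing, they also satisfy (P2) with the abscissa $n_j$ in place of $Z_j$. So the preceding recursion applies to each rectangle, with $\max\emptyset=-\infty$.
\end{proof}

\small
\begin{thebibliography}{99}

\bibitem[Askitis(2017)]{Askitis}
Askitis, D. (2017). Logarithmic concavity of the inverse incomplete beta function with respect to parameter. arXiv:1710.09708.

\bibitem[Berg and Pedersen(2008)]{BP}
Berg, C. and Pedersen, H.~L. (2008). Convexity of the median in the gamma distribution. {\em Arkiv f\"or Matematik}, 46:1--6.

\bibitem[Bernholt et~al.(2009)]{BEH}
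Bernholt, T., Eisenbrand, F., and Hofmeister, T. (2009). Constrained Minkowski sums: A geometric framework for solving interval problems in computational biology efficiently. {\em Discrete \& Computational Geometry}, 42:22--36.

\bibitem[Clopper and Pearson(1934)]{CP}
Clopper, C.~J. and Pearson, E.~S. (1934). The use of confidence or fiducial limits illustrated in the case of the binomial. {\em Biometrika}, 26:404--413.

\bibitem[Delong et~al.(2025)]{DGW}
Delong, {\L}., Gatti, S., and W\"uthrich, M.~V. (2025). Calibration bands for mean estimates within the exponential dispersion family. arXiv:2503.18896.

\bibitem[Dimitriadis et~al.(2023)]{DDHPZ}
Dimitriadis, T., D\"umbgen, L., Henzi, A., Puke, M., and Ziegel, J. (2023). Honest calibration assessment for binary outcome predictions. {\em Biometrika}, 110:663--680. arXiv:2203.04065.

\bibitem[Doerr(2018)]{Doerr}
Doerr, B. (2018). An elementary analysis of the probability that a binomial random variable exceeds its expectation. {\em Statistics \& Probability Letters}, 139:67--74.

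\bibitem[D\"umbgen(2003)]{D03}
D\"umbgen, L. (2003). Optimal confidence bands for shape-restricted curves. {\em Bernoulli}, 9:423--449.

\bibitem[D\"umbgen and L\"uthi(2022)]{DL}
D\"umbgen, L. and L\"uthi, L. (2022). Honest confidence bands for isotonic quantile curves. arXiv:2206.13069.

\bibitem[Henzi and D\"umbgen(2022)]{HD}
Henzi, A. and D\"umbgen, L. (2022). Various new inequalities for beta distributions. arXiv:2202.06718.

\bibitem[Hoeffding(1956)]{H56}
Hoeffding, W. (1956). On the distribution of the number of successes in independent trials. {\em Annals of Mathematical Statistics}, 27:713--721.

\bibitem[Huang et~al.(2018)]{HLCP}
Huang, C., Li, H., Cheng, L., and Peng, W. (2018). A linear time algorithm for multiscale quantile simulation. arXiv:1804.10889.

\bibitem[Jarn\'ik(1926)]{Jarnik}
Jarn\'ik, V. (1926). \"Uber die Gitterpunkte auf konvexen Kurven. {\em Mathematische Zeitschrift}, 24:500--518.

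\bibitem[Karlin(1968)]{Karlin}
Karlin, S. (1968). {\em Total Positivity}. Stanford University Press.

\bibitem[Karp(2015)]{Karp}
Karp, D. (2015). Normalized incomplete beta function: log-concavity in parameters and other properties. arXiv:1509.05120.

\bibitem[Mattner and Tasto(2015)]{MT}
Mattner, L. and Tasto, C. (2015). Confidence intervals for average success probabilities. {\em Probability and Mathematical Statistics}, 35:301--312.

\bibitem[Robertson et~al.(1988)]{RWD}
Robertson, T., Wright, F.~T., and Dykstra, R.~L. (1988). {\em Order Restricted Statistical Inference}. Wiley.

\bibitem[Romano et~al.(2023)]{REFR}
Romano, G., Eckley, I.~A., Fearnhead, P., and Rigaill, G. (2023). Fast online changepoint detection via functional pruning CUSUM statistics. {\em Journal of Machine Learning Research}, 24(81):1--36.

\bibitem[Rossellini et~al.(2026)]{RBRS}
Rossellini, R., Barber, R.~F., Ren, Z., and Soloff, J.~A. (2026). An analysis of binary isotonic regression: degrees of freedom and implications for calibration. arXiv:2607.27301.

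\bibitem[Sparre Andersen(1954)]{SA}
Sparre Andersen, E. (1954). On the fluctuations of sums of random variables II. {\em Mathematica Scandinavica}, 2:195--223.

\bibitem[Wald(1947)]{Wald}
Wald, A. (1947). {\em Sequential Analysis}. Wiley.

\bibitem[Ward et~al.(2023)]{WREF}
Ward, K., Romano, G., Eckley, I., and Fearnhead, P. (2023). A constant-per-iteration likelihood ratio test for online changepoint detection for exponential family models. arXiv:2302.04743.

\bibitem[Yang and Barber(2019)]{YB}
Yang, F. and Barber, R.~F. (2019). Contraction and uniform convergence of isotonic regression. {\em Electronic Journal of Statistics}, 13:646--677.

\end{thebibliography}

\end{document}
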